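# Polynomial-Time Self-directed Learning of Nonpure $d$-ary Relations

Claude

*Autonomous unpublished manuscript*

We study the online prediction of the entries of an arbitrary $d$-dimensional binary matrix with sides at most $n$. Let $z$ be the least number of entries that must be changed to leave at most $k_j$ types of indices in each dimension $j$. For fixed $d$ and $k_1,\dots,k_d$, we give a randomized polynomial-time learner that visits the entries in lexicographic order and whose expected number of mistakes is at most
$$z+O\big((n+\sqrt{nz}+z^{3/4})\log^6 n\big).$$
The learner does not know $z$, and no exponent in the bound depends on $d$. When all sides equal $n$, we prove matching lower bounds for learners that choose their own order. If all $k_j\ge2$, the term $n+\sqrt{nz}$ is necessary for every learner. If $d\ge3$ and all $k_j\ge3$, the exponent $3/4$ is optimal for polynomial-time learners, assuming the tensor PCA conjecture. Under these conditions, efficiency costs only logarithmic factors up to $z=n^2$, and a polynomial factor when $z\ge n^{2+\Omega(1)}$. With a factor $(\log n)^{O(d)}$ in place of $\log^6 n$, the upper bound also holds against an adversary who may choose any order compatible with the coordinatewise partial order.

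*Key Words:* nonpure relation; self-directed learning; mistake bound model; regret; tensor PCA.

## 1. INTRODUCTION

A relation among several kinds of objects, such as users, products and occasions, can be predicted from few observations if the objects of each kind fall into a few types. In real data the types explain only most of the entries. We ask how many mistakes an efficient learner must make in addition to those forced by the exceptions.

Goldman, Rivest, and Schapire [10] introduced the online learning of binary relations with few row types. Goldman and Warmuth [11] allowed exceptions and called the resulting relations *nonpure*. Nakamura and Abe [19] studied $d$-ary relations on $[n_1]\times\cdots\times[n_d]$ with $k_j$ types in dimension $j$. For pure relations, their algorithm SD-predict($d$) chooses the order of the entries and makes at most $\prod_j k_j+\sum_j(n_j-k_j)\log k_j$ mistakes. This is linear in $n=\max_j n_j$ for every arity. Their only guarantee for nonpure relations comes from a weighted majority algorithm, and has a leading term of order $n^{d-1}$ when the sides are equal. In the rest of this introduction, $d$ and the $k_j$ are constants.

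For $d=2$, efficient noise-tolerant algorithms with nearly optimal dependence on $n$ were found by Hazan, Kale, and Shalev-Shwartz [12], Christiano [6], and Herbster, Pasteris, and Pontil [13]. They apply to larger $d$ by unfolding the relation into a two-dimensional matrix. Over $t$ trials this gives regret $O(\sqrt{n^{\lceil d/2\rceil}t})$ [6], where regret is the excess over the mistakes of the best pure relation. For a whole session the bound is at least $n^{3d/4}$, and even the noise-free bounds obtained by unfolding are of order $n^{\lceil d/2\rceil}$.

Two other lines of work use the freedom to choose entries. Devulapalli and Hanneke [8] bound the regret of self-directed learning for general classes. Their bound grows with the square root of the number of trials, and they do not address running time. Krishnamurthy and Singh [16] complete low-rank tensors from linearly many adaptively chosen entries, under an incoherence assumption and without noise.

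In the self-directed model, we give a polynomial-time algorithm with regret
$$O\big((n+\sqrt{nz}+z^{3/4})\log^6 n\big),$$
where $z$ is the number of exceptions (Theorem 4.2). Nothing is assumed about the positions of the exceptions or the sizes of the clusters. In particular, for every $\varepsilon\in(0,1]$ simultaneously, the expected number of mistakes is at most $(1+\varepsilon)z+(n/\varepsilon+\varepsilon^{-3})(\log n)^{O(1)}$. The algorithm simply scans the entries in lexicographic order. We know of no earlier efficient algorithm whose regret has exponents independent of the arity.

In the adversary-directed model, we obtain the same bound up to a factor $(\log n)^{O(d)}$, provided that each entry is presented after all entries that are coordinatewise smaller (Theorem 4.3).

For equal sides and at least two types in each dimension, we show that every self-directed learner has regret $\Omega(n+\sqrt{nZ})$ when up to $Z$ exceptions are allowed (Theorem 4.1). Hence our algorithm is within logarithmic factors of the best computationally unbounded learner whenever $Z\le n^2$. Finally, for $d\ge3$ and at least three types in each dimension, we show that a polynomial-time learner with regret $O(Z^{3/4-\varepsilon})$ would refute the tensor PCA conjecture (Theorem 4.4). Under that conjecture, this determines the best exponent of efficient learning at every polynomial noise level.

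The upper bound rests on two facts. First, the entries already scanned yield rough clusterings, and the errors of these clusterings form a few combinatorial boxes of volume $O(z)$. Second, a box of volume $V$ in an unknown location can be learned efficiently as though it had only about $n+\sqrt V$ parameters. The learner needs to update on roughly $z$ trials, so its regret is roughly $\sqrt{z(n+\sqrt z)}$.

Several tools come from earlier work. Our potential function uses the trace exponential method of Ahlswede and Winter [2], with a second-order correction as in Steinhardt and Liang [20]. We predict by differences of the potential, as in Foster, Rakhlin, and Sridharan [9]. Squaring slices and exchanging coordinates between pairs of entries is a device from the offline refutation of random constraints [7, 4, 1]. We need a version that works online, for adaptively chosen entries, and whose cost depends on the volume of the hidden box and not on that of the domain. Clustering each dimension separately and adding the errors is the approach of Jegelka, Sra, and Banerjee [15]. Planted problems were used to bound regret from below by Awasthi et al. [3].

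## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $\|\cdot\|$ for the Euclidean norm. Throughout, $d\ge2$, $n_j\ge2$, $1\le k_j\le n_j$, and
$$X=[n_1]\times\cdots\times[n_d],\qquad N=|X|,\qquad n=\max_j n_j,\qquad K=\prod_j k_j .$$
A *box* is a set $B=B_1\times\cdots\times B_d$ with arbitrary $B_j\subseteq[n_j]$. Its *volume* is $|B|$, and $B_{-j}$ denotes the product of its factors other than $B_j$.

A relation is a matrix $M:X\to\{-1,1\}$. Two indices in dimension $j$ have the same *type* if fixing the $j$th coordinate at either of them gives the same submatrix. Let $\mathcal M$ be the class of relations with at most $k_j$ types in each dimension $j$. The target is an arbitrary relation $Y$, and its *noise* is
$$z(Y)=\min_{M\in\mathcal M}|\{x\in X:Y(x)\ne M(x)\}|.$$

A session has $N$ trials. In each trial a new entry $x$ is selected, the learner predicts its label, and $Y(x)$ is revealed. The entry is selected by the learner in the *self-directed* model and by an adversary in the *adversary-directed* model. The learner knows the $n_j$ and $k_j$ and may randomize. Polynomial time means time polynomial in $N$. A learner has *regret at most $\rho$ at noise level $Z$* if its expected number of mistakes is at most $z(Y)+\rho$ for every $Y$ with $z(Y)\le Z$.

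In each trial, our algorithms compute deterministically a probability of predicting $1$. The *loss* of the trial is the resulting probability of a mistake. We bound the total loss for every permitted sequence of entries and labels, which bounds the expected number of mistakes.

We use the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for real symmetric matrices, and the following two known results.

**Proposition 2.1** ([5]). *Given $E\ge2$ predictors for the same sequence of trials, one can efficiently combine them into a predictor with total loss at most $L^*+O(\sqrt{L^*\log E}+\log E)$. Here $L^*$ is the least total loss among them, and it need not be known in advance.*

**Proposition 2.2** ([14]). *Given a finite list of points in a metric space and an integer $k$, a deterministic polynomial-time algorithm selects at most $k$ of the points as centers so that the sum of the distances from the points to their nearest centers is at most six times the minimum over all such selections.*

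Section 3 develops a learner for sums of small boxes, which works in any order. Section 4 applies it to nonpure relations and proves the lower bounds. Section 5 lists the remaining questions.

## 3. LEARNING SUMS OF SMALL BOXES

A *feature* supplies a value $h(x)\in\{0,1\}$ in each trial, before the label of $x$ is revealed. The value may depend on the earlier trials. Each entry occurs once, so by the end of the session a feature has defined a function on $X$.

Suppose that $f$ features are given. We call a function on $X$ a *$(\Gamma,V)$-sum* if it is a sum of at most $\Gamma$ terms, each of which is, up to sign, a feature or the indicator of a box of volume at most $V$. Terms may be repeated. We may assume $V\le N$.

**Theorem 3.1.** *Given $f$ features and positive integers $\Gamma,V,Z$, algorithm Box-predict runs in time polynomial in $N$, $f$ and $\log(\Gamma Z)$. Suppose that some $M:X\to\{-1,1\}$ is a $(\Gamma,V)$-sum and differs from $Y$ in $z\le Z$ entries. Then, in any order of the entries, the total loss of Box-predict is at most*
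$$z+O\big(\Gamma\ell\sqrt{ZS}+\Gamma^2\ell^2S\big),$$
*where $S=O(n+\sqrt V)$ and $\ell=O(\log(N+f))$.*

We first describe the algorithm. Let $S$ be the least power of two that is at least $\max\{n,\sqrt{2V}\}$, and put
$$\ell=\big\lceil\ln\big(3+2f+9d(1+\log S)N\big)\big\rceil .$$
Let $T$ be the least power of four that is at least $8Z+4+(24\Gamma\ell)^2S$, and put $\lambda=12\Gamma\sqrt{TS}$. Then
$$\lambda\ell\le T/2,\qquad 4Z+2\le T/2. \tag{1}$$

The algorithm designates at most $T$ trials as *updates*. In this section $t$ numbers only the updates, and $x_t$ and $y_t$ are the entry and the label of update $t$.

A *test* is a rule that assigns to each update $t$ a real symmetric matrix $H_t$ of a fixed size. The matrix may depend on $x_t$ and on the past, but not on $y_t$. The potential after $m$ updates is
$$\Phi_m=\ln\Big(3+\sum_{\text{tests }H}\operatorname{tr}\exp\sum_{t\le m}\big(y_tH_t-\tfrac12H_t^2\big)\Big).$$
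Note that $\Phi_m\ge1$. In any trial, $\Phi^+$ and $\Phi^-$ denote the values the potential would take if this trial became the next update, with label $1$ or $-1$ respectively.

Each feature $h$ contributes the two $1\times1$ tests $\pm h(x_t)/\sqrt T$. The remaining tests come from views. A *view* consists of

* an index $j\in[d]$, which splits the dimensions into the three groups $\{1,\dots,j-1\}$, $\{j\}$ and $\{j+1,\dots,d\}$;
* one of the three cyclic shifts of this list of groups; and
* a power of two $r\le S$.

In a view, each entry becomes a triple, and we write $x_t=(a_t,b_t,c_t)$. An empty group gives a coordinate with one possible value.

Fix a view and put $s=T/r$. For each value $a$, cut the sequence of updates with $a_t=a$ into consecutive *batches* of $s$ updates, the last of which may be shorter. Let $u_t\in[s]$ be the position of $t$ in its batch, and put $w_t=(s-u_t)/s$. Write $t'\prec t$ if $t'$ precedes $t$ in the same batch. With $e$ denoting standard unit vectors, define
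$$D_t=\sum_{t'\prec t}y_{t'}\,e_{b_{t'}}e_{c_{t'}}^{\top}.$$
The entries $x_{t'}$ are distinct, so $D_t$ has fewer than $s$ nonzero elements, each equal to $\pm1$. For vectors $p,q$, let $p\odot q=pq^\top+qp^\top$. The view contributes the three tests
$$F_t=\frac{w_t}{2s}\,e_{b_t}\odot(D_te_{c_t}),\qquad F'_t=\frac{w_t}{2s}\,e_{c_t}\odot(D_t^\top e_{b_t}),$$
$$G_t=\frac ST\sum_{t'\prec t}y_{t'}\,e_{(b_t,c_{t'})}\odot e_{(b_{t'},c_t)} .$$
There are $3d(1+\log S)$ views, and all these matrices have size at most $N$. Hence $\Phi_0\le\ell$.

> **Algorithm Box-predict**
>
> In each trial:
>
> 1. Receive the entry and the values of the features.
> 2. Compute a rational $p$ within $1/T$ of $\lambda(\Phi^+-\Phi^-)/2$.
> 3. Let $\bar p$ be the point of $[-1,1]$ nearest to $p$. Predict $1$ with probability $(1+\bar p)/2$.
> 4. Receive the label $y$. If $yp<1$ and fewer than $T$ updates have been made, make this trial an update.

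**FIG. 1.** A learner for sums of features and small boxes.

**Lemma 3.1.** *In a trial preceded by $m$ updates, $(\Phi^++\Phi^-)/2\le\Phi_m$. Moreover, every test $H$ and every vector $v$ satisfy*
$$\sum_{t\le m}y_t\,v^\top H_tv\le\frac12\sum_{t\le m}\|H_tv\|^2+\|v\|^2\Phi_m. \tag{2}$$

*Proof.* Let $P=\sum_{t\le m}(y_tH_t-H_t^2/2)$, and let $H$ be the matrix that the test assigns to the current trial. By the Golden–Thompson inequality and the bound $\cosh\xi\le e^{\xi^2/2}$,
$$\frac12\sum_{y=\pm1}\operatorname{tr}e^{P+yH-H^2/2}\le\operatorname{tr}\big(e^P\cosh(H)\,e^{-H^2/2}\big)\le\operatorname{tr}e^P .$$
Summing over the tests and using the concavity of $\ln$ proves the first claim. The largest eigenvalue of $P$ is at most $\ln\operatorname{tr}e^P\le\Phi_m$. Thus $v^\top Pv\le\|v\|^2\Phi_m$, which is (2). ∎

The next lemma shows that this one potential controls every small box, wherever it lies.

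**Lemma 3.2.** *After $m\le T$ updates, every box $\mathcal B$ of volume at most $V$ satisfies*
$$\Big(\sum_{t\le m:\ x_t\in\mathcal B}y_t\Big)^2\le32\,TS\,\Phi_m .$$

*Proof.* We may assume that $\mathcal B$ is nonempty. Write $\Phi=\Phi_m$. All sums over $t$ have $t\le m$.

*1. Choice of a view.* Let $j$ be the least index for which the product of the first $j$ side lengths of $\mathcal B$ is at least $\sqrt{|\mathcal B|}$. The product of the sides before $j$ is at most $\sqrt V$, and so is the product of the sides after $j$. The $j$th side is at most $n$. All three numbers are therefore at most $S$.

Shift the groups so that the largest of the three comes first, and write $\mathcal B=A\times B\times C$ accordingly. Let $r$ be the least power of two with $r\ge|A|$. Then
$$|A|,|B|,|C|\le r\le S,\qquad r|B||C|\le2V\le S^2. \tag{3}$$
We use this view. Let $\beta$ and $\gamma$ be the indicator vectors of $B$ and $C$.

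*2. The tests $F$ and $F'$.* We claim that
$$U:=\sum_t\|D_t^\top\beta\|^2\le7sT\Phi,\qquad U':=\sum_t\|D_t\gamma\|^2\le7sT\Phi. \tag{4}$$
Adding $y_te_{b_t}e_{c_t}^\top$ to $D_t$ changes $\|D_t^\top\beta\|^2$ by
$$\Delta_t=\beta(b_t)+2y_t\,\beta(b_t)\,\beta^\top D_te_{c_t}.$$
Thus $\|D_t^\top\beta\|^2=\sum_{t'\prec t}\Delta_{t'}$. A batch with $g\le s$ members therefore contributes $\sum(g-u_t)\Delta_t$ to $U$, the sum being over its members. The sum of the $\Delta_t$ over a batch is a squared norm, so replacing $g$ by $s$ cannot decrease this contribution. Consequently
$$\frac Us\le\sum_tw_t\Delta_t\le T+2s\sum_ty_t\,\beta^\top F_t\beta .$$
We also have
$$\|F_t\beta\|^2\le\frac{2(\beta^\top D_te_{c_t})^2+2\|D_te_{c_t}\|^2}{4s^2}\le\frac{\|D_t^\top\beta\|^2+s}{2s^2}.$$
Apply (2) to $F$ and $\beta$. Since $s|B|\le sr=T$, we get
$$\frac Us\le T+\frac{U+sT}{2s}+2T\Phi .$$
Hence $U\le3sT+4sT\Phi\le7sT\Phi$. The same argument with $F'$ and $\gamma$ bounds $U'$.

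*3. The test $G$.* Put $v=\beta\otimes\gamma$ and $\chi_t=\beta(b_t)\gamma(c_t)$, and let
$$Q=\sum_{\text{batches}}\Big(\sum_{t\text{ in the batch}}y_t\chi_t\Big)^2 .$$
Since $v(b_t,c_{t'})\,v(b_{t'},c_t)=\chi_t\chi_{t'}$, expanding the squares gives
$$Q=\sum_t\chi_t+\frac TS\sum_ty_t\,v^\top G_tv .$$
Furthermore,
$$G_tv=\frac ST\Big(\gamma(c_t)\,e_{b_t}\otimes(D_t^\top\beta)+\beta(b_t)\,(D_t\gamma)\otimes e_{c_t}\Big).$$
By (4), $\sum_t\|G_tv\|^2\le2(S/T)^2(U+U')\le28sS^2\Phi/T$. By (3), $\|v\|^2\le S^2/r$ and $T=sr\le sS$. Applying (2) to $G$ and $v$ yields
$$Q\le T+14sS\Phi+\frac TS\cdot\frac{S^2}{r}\,\Phi\le16sS\Phi .$$

*4. Conclusion.* There are at most $T/s=r$ full batches, and at most one incomplete batch for each $a\in A$. So at most $2r$ batches have their first coordinate in $A$. The sum in the lemma is the sum of $y_t\chi_t$ over these batches. By the Cauchy–Schwarz inequality, its square is at most $2rQ\le32TS\Phi$. ∎

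*Proof of Theorem 3.1.* Let $m\le T$ be the total number of updates. For a feature $h$, inequality (2) gives $|\sum_ty_th(x_t)|\le\sqrt T(\frac12+\Phi_m)$. Together with Lemma 3.2 and $\Phi_m\ge1$, this shows that each term of $M$ contributes at most $6\sqrt{TS}\,\Phi_m$ to $\sum_ty_tM(x_t)$. Therefore
$$m-2z\le\sum_ty_tM(x_t)\le\lambda\Phi_m/2. \tag{5}$$

Let $p_t$ be the value of $p$ at update $t$. By Lemma 3.1,
$$\Phi_t=\frac{\Phi^++\Phi^-}2+y_t\,\frac{\Phi^+-\Phi^-}2\le\Phi_{t-1}+\frac{y_tp_t+1/T}{\lambda}.$$
Summing over the updates gives
$$\lambda\Phi_m\le\lambda\ell+1+\sum_ty_tp_t. \tag{6}$$

Each $y_tp_t$ is less than $1$, so (5) and (6) imply $2(m-2z)\le\lambda\ell+1+m$. By (1), it follows that $m\le4Z+1+\lambda\ell<T$. The limit on the number of updates is thus never reached. Hence every trial that is not an update has $yp\ge1$ and loss zero.

The loss of update $t$ is at most $(1-y_tp_t)/2$. By (5) and (6), the total loss is at most
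$$\frac12\Big(m-\sum_ty_tp_t\Big)\le\frac12\Big(2z-\frac{\lambda\Phi_m}2+\lambda\ell+1\Big)\le z+\frac{\lambda\ell+1}2 .$$
Since $T=O(Z+\Gamma^2\ell^2S)$, this is the stated bound.

For the running time, the test matrices are rational and have norm $O(N)$, and there are at most $N$ updates. The matrices to be exponentiated thus have norm $O(N^3)$. Truncated Taylor series give the precision required in Step 2 in polynomial time. ∎

## 4. LEARNING NONPURE $d$-ARY RELATIONS

### 4.1. A General Lower Bound

The following bound, proved by the standard device of random labels, holds regardless of running time.

**Theorem 4.1.** *Suppose that all $n_j=n$, all $k_j\ge2$, and $0\le Z\le n^d$. Every self-directed learner has regret at least $\frac15\max\{n,\sqrt{nZ}\}$ at noise level $Z$.*

*Proof.* Put $w^*=\max\{1,Z/n\}\le n^{d-1}$. Choose a box $B\subseteq[n]^{d-1}$ whose volume $w$ satisfies $w^*/2\le w\le w^*$. One with sides $n,\dots,n,\lfloor w^*/n^i\rfloor,1,\dots,1$, where the side $n$ occurs $i$ times for a suitable $i$, will do. Let $Y$ consist of independent uniform signs on $[n]\times B$, and let it equal $1$ elsewhere. In whatever order it proceeds, the learner makes at least $nw/2$ mistakes in expectation.

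Let $\Sigma_i$ be the sum of the labels on $\{i\}\times B$. Consider the relation that equals the majority label on each $\{i\}\times B$ and equals $1$ elsewhere. It has at most two types in each dimension, so $z(Y)\le\sum_i(w-|\Sigma_i|)/2$. This is $0$ if $w=1$, and at most $nw/2\le Z$ otherwise.

The regret is therefore at least $n\,\mathbb E|\Sigma_1|/2$. We have $\mathbb E\Sigma_1^2=w$ and $\mathbb E\Sigma_1^4\le3w^2$, so Hölder's inequality gives $\mathbb E|\Sigma_1|\ge\sqrt{w/3}$. Thus the regret is at least $n\sqrt{w^*/24}$. ∎

Note that $|\mathcal M|\le2^K\prod_jk_j^{n_j}$. Applying Proposition 2.1 to all members of $\mathcal M$ gives an exponential-time learner with regret $O(n+\sqrt{nZ})$ for fixed $d$ and $k_j$. Theorem 4.1 is therefore tight when running time is ignored.

### 4.2. An Upper Bound for Self-directed Learning

**Theorem 4.2.** *Algorithm Scan-predict visits the entries in lexicographic order and runs in time $N^{O(1)}$. For every target $Y$, with $z=z(Y)$, its expected number of mistakes is at most*
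$$z+(K\log N)^{O(1)}\big(n+\sqrt{nz}+z^{3/4}\big).$$
*Both exponents $O(1)$ are absolute constants. For fixed $d$ and $k_1,\dots,k_d$, the factor in front of the parentheses is $O(\log^6n)$.*

We will construct features for which the pure relation nearest to $Y$ is a $(\Gamma,V)$-sum with $\Gamma$ small and $V=O(n+dz)$.

A *frame* is a pair $(I,R)$ of products of nonempty intervals such that, for each $j$, either $R_j=I_j$ or $R_j=[\min I_j-1]$. The box $R$ serves as a reference for classifying the indices of $I$.

For $i\in I_j\cup R_j$, the *signature* $\sigma_i$ is the vector of values of $Y$ on the slice $\{i\}\times R_{-j}$, where $i$ occupies the $j$th coordinate. Apply Proposition 2.2, with Hamming distance and $k=k_j$, to the signatures of the indices in $R_j$, and number the resulting centers. The *cell* $c_j(i)\in[k_j]$ of an index $i\in I_j$ is the number of the center nearest to $\sigma_i$, with ties broken by the smallest number.

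The frame is *ready for* $x\in I$ if, when $x$ is selected, all labels in $R$ and in the $d$ slices $\{x_j\}\times R_{-j}$ are known. (In this section, $x_j$ denotes the $j$th coordinate of $x$.) In that case the learner can compute all the cells $c_j(x_j)$.

For each frame and each $c\in[k_1]\times\cdots\times[k_d]$ we define a feature. It equals $1$ at $x$ exactly when $x\in I$, the frame is ready for $x$, and $(c_1(x_1),\dots,c_d(x_d))=c$. There are $n_j^2$ choices of $(I_j,R_j)$, so the number of these *frame features* is $N^2K\le N^3$.

> **Algorithm Scan-predict**
>
> Put $L=2+\lceil\log n\rceil$ and $\Gamma=3d^2K^3L^2$.
>
> 1. For each power of two $Z\le2N$, start a copy of Box-predict with the frame features and the parameters $\Gamma$, $V=\min\{N,\,n+120dZ\}$ and $Z$.
> 2. Select the entries in lexicographic order, and give every trial to every copy.
> 3. Combine the predictions of the copies by Proposition 2.1.

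**FIG. 2.** A self-directed learner for nonpure $d$-ary relations.

For the analysis, fix $M\in\mathcal M$ at distance $z=z(Y)$ from $Y$. All types below are those of $M$. We call a frame *good* if

1. it is ready for every $x\in I$, and
2. for each $j$, every type occurs in $I_j$ at most as often as in $R_j$.

The learner does not need to know which frames are good.

**Lemma 4.1.** *If $(I,R)$ is good, then the function equal to $M$ on $I$ and to $0$ elsewhere is a $(3K^2,120dz)$-sum of frame features and boxes.*

*Proof.* Fix a dimension $j$. For $i\in I_j\cup R_j$, let $\mu_i$ be the vector of values of $M$ on $\{i\}\times R_{-j}$, and let $z_i=\operatorname{dist}(\mu_i,\sigma_i)$, where $\operatorname{dist}$ is Hamming distance. The sum of the $z_i$ over $I_j$ is at most $z$, and so is their sum over $R_j$. Let $\mathcal C$ be the set of centers in dimension $j$.

Suppose we chose as centers, for each type present in $R_j$, the signature of an index of that type with least $z_i$. Each $\sigma_i$ with $i\in R_j$ would then be within $2z_i$ of a center. By Proposition 2.2, $\sum_{i\in R_j}\operatorname{dist}(\sigma_i,\mathcal C)\le12z$. The vector $\mu_i$ depends only on the type of $i$, so condition 2 gives
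$$\sum_{i\in I_j}\operatorname{dist}(\mu_i,\mathcal C)\le\sum_{i\in R_j}\operatorname{dist}(\mu_i,\mathcal C)\le13z .$$

For $i\in I_j$, let $\kappa_i$ be the center of its cell. Since $\kappa_i$ is a center nearest to $\sigma_i$,
$$\operatorname{dist}(\mu_i,\kappa_i)\le z_i+\operatorname{dist}(\sigma_i,\mathcal C)\le2z_i+\operatorname{dist}(\mu_i,\mathcal C).$$
These distances sum to at most $15z$. In each nonempty cell, choose as representative an index whose vector $\mu$ is nearest to the center. Let $\varphi(i)$ be the representative of the cell of $i$. Then $\operatorname{dist}(\mu_i,\mu_{\varphi(i)})\le2\operatorname{dist}(\mu_i,\kappa_i)$, and so
$$\sum_{i\in I_j}\operatorname{dist}(\mu_i,\mu_{\varphi(i)})\le30z. \tag{7}$$

Define $M_j$ on $I$ by evaluating $M$ after replacing the $j$th coordinate $i$ by $\varphi(i)$. Whether the slices of $M$ at $i$ and $\varphi(i)$ differ at a given position depends only on the types of the other coordinates. By condition 2 in the other dimensions, they differ at no more positions of $I_{-j}$ than of $R_{-j}$. By (7), $M$ and $M_j$ therefore differ in at most $30z$ entries of $I$. Writing $\|\cdot\|_1$ for the sum of absolute values over $I$, we have $\|M-M_j\|_1\le60z$.

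Let $\Pi_j$ be the operator that averages a function on $I$ over the cell of its $j$th coordinate. It does not increase $\|\cdot\|_1$, and it fixes $M_j$. Hence $\|M-\Pi_jM\|_1\le120z$. Telescoping gives
$$\|M-\Pi_1\cdots\Pi_dM\|_1\le\sum_{j=1}^d\|\Pi_1\cdots\Pi_{j-1}(M-\Pi_jM)\|_1\le120dz .$$
Let $M'$ be the sign of $\Pi_1\cdots\Pi_dM$, taking the sign of $0$ to be $1$. Each entry with $M'\ne M$ contributes at least $1$ to the left side, so there are at most $120dz$ such entries.

The function $M'$ is constant on each product of cells. By condition 1, its extension by zero outside $I$ is a signed sum of at most $K$ features. Now split each cell according to type. This divides $I$ into at most $K^2$ boxes, on each of which $M-M'$ has a constant value in $\{-2,0,2\}$. A box with a nonzero value has volume at most $120dz$ and accounts for two terms. In all, there are at most $K+2K^2\le3K^2$ terms. ∎

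Next we cover the domain by few good frames, using the fact that the number of occurrences of a type can double only logarithmically often. In dimension $j$, call $\{i\}$ a *first occurrence* if $i$ is the least index of its type. Call a nonempty interval $\{p+1,\dots,q\}$ a *run* if every type occurs in it at most as often as in $[p]$.

**Lemma 4.2.** *The set $[n_j]$ can be partitioned into at most $k_j$ first occurrences and at most $k_j(1+\log n)$ runs.*

*Proof.* Suppose that $[p]$ has been partitioned, starting from $p=0$. If $p+1$ has a new type, add the first occurrence $\{p+1\}$. Otherwise $\{p+1\}$ is a run, and we add the longest run $\{p+1,\dots,q\}$.

If $q<n_j$, then by maximality the type of $q+1$ occurs equally often in this run and in $[p]$. Either that type is new at $q+1$, or its number of occurrences is positive in $[p]$ and twice as large in $[q]$. The first case arises at most $k_j-1$ times, and the second at most $\log n$ times for each type. At most one run has $q=n_j$. ∎

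**Lemma 4.3.** *In lexicographic order, $X$ can be partitioned into at most $d^2KL^2$ boxes. Each of them either has at most one side longer than $1$ or is the box $I$ of a good frame.*

*Proof.* Form all products of the parts given by Lemma 4.2. In every product with at least two runs, replace each factor after the second run by the whole set $[n_h]$. The distinct boxes obtained in this way partition $X$.

The positions of at most two runs can be chosen in $1+d+\binom d2\le d^2$ ways, and each choice accounts for at most $KL^2$ boxes. A product with at most one run has at most one side longer than $1$.

Let $I$ be a box with two runs, in dimensions $j<j'$. Put $R_h=[\min I_h-1]$ for $h\in\{j,j'\}$, and $R_h=I_h$ for all other $h$. Condition 2 holds by the definition of a run.

To check condition 1, take $x\in I$, and let $x'$ lie in $R$ or in one of the slices $\{x_h\}\times R_{-h}$. Then $x'_j\le x_j$ and $x'_{j'}\le x_{j'}$. At least one of these inequalities is strict, because a slice takes only one coordinate outside $R$. The other coordinates before $j'$ are first occurrences, on which $x'$ and $x$ agree. Hence $x'$ precedes $x$ in lexicographic order. ∎

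*Proof of Theorem 4.2.* In a box with at most one side longer than $1$, the sets where $M=1$ and where $M=-1$ are boxes of volume at most $n$. All other boxes of Lemma 4.3 are covered by Lemma 4.1. Thus $M$ is a $(\Gamma,\min\{N,n+120dz\})$-sum for the value of $\Gamma$ in Fig. 2.

One copy of Box-predict has $z\le Z\le2z+1$. For this copy, $\ell=O(\log N)$ and $S=O(n+\sqrt{dZ})$. By Theorem 3.1, its total loss is at most
$$z+O\Big(\Gamma\log N\sqrt{Z\big(n+\sqrt{dZ}\big)}+\Gamma^2\log^2N\,\big(n+\sqrt{dZ}\big)\Big).$$
This is
$$z+O\Big(\sqrt d\,\Gamma^2\log^2N\,\big(n+\sqrt{nz}+z^{3/4}\big)\Big). \tag{8}$$
There are $O(\log N)$ copies, so the additional loss from Proposition 2.1 is absorbed in (8). Since $d\le\log N$ and $\Gamma=O(d^2K^3\log^2n)$, both forms of the bound follow. The running time follows from Proposition 2.2 and Theorem 3.1. ∎

Note that always predicting the more probable label gives a deterministic learner whose number of mistakes is at most twice (8). The coefficient $2$ on $z$ is necessary for deterministic learners. If $2Z+1\le N$, an adversary can contradict the first $2Z+1$ predictions and give all remaining entries the majority label among those trials. The resulting target has noise at most $Z$.

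Note also that one can run SD-predict($d$) first, and start the scan only if it exceeds its mistake bound for pure relations. Entries already known are then fed to the scan at no cost. This preserves Theorem 4.2 and retains the bound of [19] when $z=0$.

### 4.3. Adversary-Directed Learning in Monotone Orders

Call an order of the entries *monotone* if $x'$ precedes $x$ whenever $x'\ne x$ and $x'_j\le x_j$ for all $j$. Such orders arise when objects of each kind arrive over time and the tuples of older objects are examined first.

**Theorem 4.3.** *Fix $d$ and $k_1,\dots,k_d$. There is a polynomial-time learner whose expected number of mistakes, for every target $Y$ with $z=z(Y)$ and every adversary restricted to monotone orders, is at most*
$$z+O\big((n+\sqrt{nz}+z^{3/4})\log^{2d+2}n\big).$$

*Proof.* Use the algorithm of Fig. 2 in the adversary's order, with $\Gamma=3K^3L^d$. Partition $X$ into all products of the parts given by Lemma 4.2. There are at most $KL^d$ of them.

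For a product $I$ with at least two runs, put $R_h=[\min I_h-1]$ in every dimension with a run, and $R_h=I_h$ in the others. Take $x\in I$. Every entry of $R$ or of a slice $\{x_h\}\times R_{-h}$ is coordinatewise at most $x$, and is strictly smaller in at least one dimension with a run. Hence $(I,R)$ is good.

Products with at most one run are treated as before. The proof of Theorem 4.2 now gives (8) with the new value of $\Gamma$. ∎

### 4.4. A Hardness Result for Efficient Learners

The term $z^{3/4}$ exceeds $\sqrt{nz}$ only when $z>n^2$. We show that efficient learners cannot avoid it, under the usual hardness assumption for tensor principal component analysis. The model is due to Montanari and Richard [18]. See [17] for evidence for the conjecture.

**Conjecture** (tensor PCA of order $d\ge3$). *Let $W$ be an array of independent standard Gaussian variables indexed by $[\nu]^d$, and let $\xi$ be an independent uniform vector in $\{-1,1\}^\nu$. For every $\varepsilon>0$, no randomized polynomial-time algorithm distinguishes $W$ from $W+\nu^{-d/4-\varepsilon}\xi^{\otimes d}$ with error probability tending to $0$ as $\nu\to\infty$.*

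**Theorem 4.4.** *Fix $d\ge3$, $k_1,\dots,k_d\ge3$, a rational $\zeta\in(0,d]$ and $\varepsilon>0$. Let all $n_j=n$. If the tensor PCA conjecture of order $d$ holds, then no randomized polynomial-time self-directed learner has regret $O(Z^{3/4-\varepsilon})$ at noise level $Z=n^\zeta$.*

*Proof.* Suppose that such a learner exists. We may assume that $\varepsilon$ is rational and less than $1/4$. Given an array indexed by $[\nu]^d$, put
$$q=\nu^d,\qquad\delta=\nu^{-d/4-\varepsilon},\qquad n=\lceil\nu^{d/\zeta}\rceil .$$
Then $n\ge\nu$ and $q\le Z\le2^dq$. Since $\delta q=q^{3/4-\varepsilon/d}$, both $\sqrt q$ and $Z^{3/4-\varepsilon}$ are $o(\delta q)$.

Let $Y$ equal the sign of the array on the corner $[\nu]^d$, and let it equal $1$ on the rest of $[n]^d$. Comparison with the constant relation shows that $z(Y)\le q\le Z$. Let $g(Y)$ be the learner's expected number of mistakes in the corner, the expectation being over its own coins. Run the learner $q$ times independently on $Y$, and let $\hat g$ be its average number of mistakes in the corner. This takes time polynomial in $\nu$. Given $Y$, the variable $\hat g$ has mean $g(Y)$ and variance at most $q$.

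Suppose that the array is $W$. Each corner label is then a uniform sign, independent of everything the learner has seen when predicting it. So the number of corner mistakes in a single run is binomial with parameters $q$ and $1/2$. Its conditional expectation $g(Y)$ has mean $q/2$ and variance at most $q/4$. By Chebyshev's inequality, $\hat g>q/2-\delta q/6$ with probability tending to $1$.

Suppose instead that the array is $W+\delta\xi^{\otimes d}$. Let $M$ equal $\xi^{\otimes d}$ in the corner and $1$ elsewhere. It has at most three types in each dimension: indices with $\xi_i=1$, indices with $\xi_i=-1$, and indices above $\nu$. The distance $D$ between $M$ and $Y$ is binomial with parameters $q$ and $1/2-\theta$, where $\theta$ is the standard Gaussian measure of $(0,\delta)$. For large $\nu$, we have $\theta\ge\delta/3$. The regret guarantee gives
$$g(Y)\le z(Y)+O(Z^{3/4-\varepsilon})\le D+o(\delta q).$$
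By Chebyshev's inequality, $\hat g<q/2-\delta q/6$ with probability tending to $1$.

Comparing $\hat g$ with $q/2-\delta q/6$ thus distinguishes the two cases, contrary to the conjecture. ∎

Theorems 4.1, 4.2 and 4.4 together give the following.

**Corollary 4.1.** *Fix $d\ge3$, $k_1,\dots,k_d\ge3$ and a rational $\zeta\in(0,d]$, and let all $n_j=n$. The table gives the infimum of the exponents $\alpha$ for which a self-directed learner can have regret $O(n^\alpha)$ at noise level $n^\zeta$. The lower bound in the starred entry assumes the tensor PCA conjecture of order $d$. All other bounds are unconditional.*

| Noise exponent | Unlimited time | Polynomial time |
|---|---|---|
| $0<\zeta\le1$ | $1$ | $1$ |
| $1\le\zeta\le2$ | $(1+\zeta)/2$ | $(1+\zeta)/2$ |
| $2<\zeta\le d$ | $(1+\zeta)/2$ | $3\zeta/4$ (∗) |

## 5. CONCLUDING REMARKS

For a fixed number of types, the nearly linear cost of self-directed learning extends to nonpure relations, and the price of the exceptions is governed by exponents that do not depend on the arity. Several questions are not settled here. Our bound is polynomial in $K$, whereas the pure bound of [19] pays only $\log k_j$ for each index, and we have not optimized the logarithmic factors or the running time. Theorem 4.4 uses a third type to keep the rest of the matrix uninformative, so the best efficient regret with two types and $z>n^2$ remains undetermined. Finally, Theorem 4.3 covers only monotone orders. It would be interesting to characterize the orders in which the regret of Theorem 4.2 can be attained efficiently.
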